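# How far the extended block Kaczmarz algorithm can overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended block Kaczmarz algorithm, defined with Moore-Penrose pseudoinverses, converges to a least squares solution for every choice of blocks. We ask how far from that solution it can go on the way. For the iteration started at zero, we estimate the worst-case ratio between the norm of an iterate and the norm of the minimal norm solution, after dividing out the joint condition number of the column blocks. For square matrices with $q$ row blocks and $q$ column blocks of size $d$, this ratio has the exact order $q^{5/4}\min\{q,d\}^{1/4}$. This is $n^{5/4}$ for the classical algorithm with $n$ single rows and columns, and $q^{3/2}$ for large blocks. The order is attained on consistent systems whose blocks are all almost orthonormal. For other shapes with at least three rows, our lower and upper bounds differ by at most one logarithmic factor. For the extended block Jacobi algorithm, with both parameters in the lower half of their convergence intervals, the ratio is at most 4.

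Key Words: Linear least squares problem; extended block Kaczmarz algorithm; extended block Jacobi algorithm; transient growth; products of projections.

2020 Mathematics Subject Classification: 65F10, 65F20.

## 1 Introduction

When a large system $Ax=b$, with a real $m\times n$ matrix $A$, has no solution, one usually replaces it by the least squares problem

$$\|Ax-b\|=\min\{\|Az-b\|,\ z\in\mathbb R^n\}. \tag{1}$$

We denote its minimal norm solution by $x_{LS}$ and suppose that $A$ has no zero row or column. The symbols $X^\dagger,\mathcal R(X),\mathcal N(X),\|X\|,\|X\|_F$ stand for the pseudoinverse, range, null space, spectral norm and Frobenius norm of a matrix. Its singular values, continued by zeros, are $\sigma_1(X)\ge\sigma_2(X)\ge\dots$. The orthogonal projector onto a subspace $S$ is $P_S$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

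The extended Kaczmarz algorithm for (1) alternates a sweep over the columns of $A$ with a sweep over its rows. It is due to Popa [9], who gave block Kaczmarz and block Jacobi versions in [10]. Using the general procedure of [8], Carp, Pomparău and Popa [2] proved that the block versions converge with no rank assumption on the blocks. A natural next step would be a uniform form of their theorem, which bounds all the iterates by a fixed multiple of $\|x_{LS}\|$, at least for well conditioned blocks. The ordinary Kaczmarz algorithm has this property on consistent systems, because its error never increases.

The closest estimate known to us is in [11, proof of Theorem 4.1]. For single rows and columns it bounds the error by

$$\|e^k\|\le\delta^k\big(\|e^0\|+(k+1)\|R\|\,\|b\|\big),$$

where $\delta<1$ is the larger contraction factor of the two sweeps and $R$ is recalled in Section 2. The maximum of this bound over $k$ becomes infinite as $\delta\to1$. The estimates in [15, 7] are for randomized versions and hold in expectation. The worst-case results of Sun and Ye [12] and of Yu and Diakonikolas [14] concern the speed of one kind of sweep used alone.

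In this paper we show that the uniform form fails, and we measure by how much. For $n\times n$ matrices whose rows and columns have almost unit length, the iterates of the classical extended algorithm, started at zero, can reach $cn^{5/4}\|x_{LS}\|$. They never exceed $Cn^{5/4}\|x_{LS}\|$, however ill-conditioned $A$ is. This is a case of a two-sided estimate for general blocks (Corollary 1). The growth comes from a resonance: the column sweep generates slowly damped oscillations, and the row sweep of the same matrix amplifies them.

Section 2 recalls the algorithms and defines the overshoot constant. Section 3 contains the upper bound, the examples, and a comparison with the Jacobi algorithm.

## 2 The extended block algorithms and their overshoot

Consider the decompositions

$$A=\begin{bmatrix}A_1\\ \vdots\\ A_p\end{bmatrix},\qquad A^T=\begin{bmatrix}B_1\\ \vdots\\ B_q\end{bmatrix},$$

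the projectors $P_i=I-A_i^\dagger A_i$ and $\phi_j=I-B_j^\dagger B_j$, and the matrices

$$Q=P_1\cdots P_p,\qquad \Phi=\phi_1\cdots\phi_q,\qquad R=[\,A_1^\dagger\mid P_1A_2^\dagger\mid\dots\mid P_1\cdots P_{p-1}A_p^\dagger\,].$$

**Extended Block Kaczmarz Algorithm (EBK)**

*Initialization:* $x^0\in\mathbb R^n$, $y^0=b$.

*Iterative step:*
$$y^{k+1}=\Phi y^k,\qquad x^{k+1}=Qx^k+R(b-y^{k+1}). \tag{2}$$

Put $E=\sum_i(I-P_i)$ and $E'=\sum_j(I-\phi_j)$. The **Extended Block Jacobi Algorithm with Relaxation Parameters (EBJRP)** is (2) with $Q,R,\Phi$ replaced by

$$Q^\omega=I-\omega E,\qquad R^\omega=\omega[\,A_1^\dagger\mid\dots\mid A_p^\dagger\,],\qquad \Phi^\alpha=I-\alpha E'.$$

**Theorem 1.** [2] *We have $Q+RA=Q^\omega+R^\omega A=I$. The matrix $\Phi$ is the identity on $\mathcal N(A^T)$, leaves $\mathcal R(A)$ invariant, and satisfies $\|\Phi P_{\mathcal R(A)}\|<1$. The EBK iterates converge to $P_{\mathcal N(A)}x^0+x_{LS}$. So do the EBJRP iterates if $0<\omega<2/\|E\|$ and $0<\alpha<2/\|E'\|$.*

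From now on $x^0=0$. Another choice only adds $Q^kx^0$, of norm at most $\|x^0\|$, to $x^k$. The joint condition number of the column blocks is

$$\kappa=\max_j\|B_j\|\cdot\max_j\|B_j^\dagger\|.$$

It equals 1 for single columns of equal length, whatever the condition number of $A$.

A bound for the iterates has to contain this factor. For example, take single rows and columns, $t\ge1$, and

$$A=\begin{bmatrix}t&1\\ 1/t&-1\end{bmatrix},\qquad b=A\begin{bmatrix}1\\0\end{bmatrix}.$$

Then $\kappa\le t$, $Q=0$, and the second entry of $x^1$ is $(t-1/t)/2$.

For $2\le p\le m$ and $2\le q\le n$, we define the *overshoot constant* $\Gamma(m,n,p,q)$ as the least $\Gamma$ such that the EBK iterates satisfy

$$\|x^k\|\le\Gamma\,\kappa\,\|x_{LS}\|\quad\text{for all }k,$$

for every problem with at most $m$ rows in at most $p$ blocks and at most $n$ columns in at most $q$ blocks. Our estimates use the numbers

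$$N_r=\min\{p,\sqrt m\},\quad N_c=\min\{q,\sqrt n\},\quad N_-=\min\{N_r,N_c\},\quad N_+=\max\{N_r,N_c\}.$$

## 3 Main results

### 3.1 The upper bound

For a summable sequence $v=(v_i)_{i\in\mathbb Z}$ of scalars or vectors, put $(\partial v)_i=v_{i+1}-v_i$ and $\hat v(\zeta)=\sum_iv_i\zeta^i$. Norms of $\hat v$ refer to the normalized measure on the unit circle. We first collect three standard facts.

**Lemma 1.** *(i) $\sigma_{a+a'-1}(X+Y)\le\sigma_a(X)+\sigma_{a'}(Y)$ and $\sigma_{a+a'-1}(XY)\le\sigma_a(X)\sigma_{a'}(Y)$.*

*(ii) If $\|X\|\le1$ and the polynomials $f_a$ satisfy $\sum_a|f_a|^2\le1$ on the unit circle, then $\|[\,f_1(X)\mid\dots\mid f_r(X)\,]\|\le1$.*

*(iii) If $v$ is finitely supported, then $\|\hat v\|_1^2\le\|v\|_2\|\partial v\|_2$.*

For (i) see [6, Theorem 3.3.16]. Part (ii) is clear for unitary $X$, and follows in general by unitary dilation [13, Chapter I]. Part (iii) is the Carlson-Beurling inequality. It results from the Cauchy-Schwarz inequality with the weight $t^2+|1-\zeta|^2$, where $t=\|\partial v\|_2/\|v\|_2$.

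The next lemma is the classical Gauss-Seidel form of a sweep (see [4, 14], and [3] for the connection with extended algorithms).

**Lemma 2.** *Let $V=[\,V_1\mid\dots\mid V_q\,]$ have blocks of full column rank, and put $\Psi=(I-V_1V_1^\dagger)\cdots(I-V_qV_q^\dagger)$. Let $M$ be the block upper triangular part of $H=V^TV$, diagonal included. Then*

$$\Psi=I-VM^{-1}V^T,\qquad \Psi V=VG,\quad\text{where } G=I-M^{-1}H. \tag{3}$$

*If $V_j^TV_j=I$ for all $j$, then $M+M^T=I+H$, $\|M\|\le q$, and*

$$\|M^{-1}V^Tv\|^2=\|v\|^2-\|\Psi v\|^2,\qquad \|M^{-T}V^Tv\|^2=\|v\|^2-\|\Psi^Tv\|^2. \tag{4}$$

*Proof.* When $\Psi$ is applied to $v$, its $j$-th factor subtracts $V_jc_j$, where $V_j^TV_jc_j=V_j^T(v-\sum_{l>j}V_lc_l)$. Thus $M(c_j)_j=V^Tv$, which gives (3). In the orthonormal case the diagonal blocks of $M$ are identities, and all its blocks have norm at most 1. Expanding $\Psi^T\Psi$ and $\Psi\Psi^T$ with $M+M^T-H=I$ gives (4). □

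It is known that $\|(I-\Psi)\Psi^k\|=O(1/k)$ for products of orthogonal projectors (see [1] and its references). We need an estimate for all the singular values.

**Lemma 3.** *Suppose that $V_j^TV_j=I$ for all $j$ and that $V$ has at most $n$ columns. Then, for $k,r\ge1$,*

$$\sigma_r\big((I-\Psi)\Psi^{k-1}\big)\le\frac1k\min\Big\{q,\frac{72n}{r}\Big\}. \tag{5}$$

*Consequently, for all integers $1\le\ell\le s$ there is an integer $r\ge0$ such that*

$$r+\ell\varrho\le73\min\{q,\sqrt n\}\sqrt{\ell/s},\qquad\text{where }\varrho=\sigma_{r+1}\big((I-\Psi)\Psi^s\big). \tag{6}$$

*Proof.* We first show that $\sigma_a(M)\le8n/a$. This is a case of the weak type estimate for triangular truncation [5], and here it has a short direct proof.

Write $M=M'+S$, where $M'=(I+H)/2$ and $S$ is skew-symmetric. For $t,\tau\ge0$, the matrix $Z=I+tS+\tau M'$ and its inverse have positive definite symmetric parts. Hence $\frac{d}{d\tau}\log\det Z=\operatorname{tr}(Z^{-1}M')\ge0$. It follows that

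$$(t\sigma_h(S))^h\le\prod_i(1+t^2\sigma_i(S)^2)^{1/2}=\det(I+tS)\le\det(I+tM)\le e^{tn}.$$

Taking $t=h/n$ gives $\sigma_h(S)\le en/h$. Also $\sigma_h(M')\le\operatorname{tr}(M')/h\le n/h$. Lemma 1(i) with $h=\lceil a/2\rceil$ proves the claim.

Let $X=(I-\Psi)\Psi^{k-1}$. By (3), for each $0\le j<k$,

$$X=Y_j^TMZ_j,\qquad Y_j=M^{-T}V^T(\Psi^T)^{k-1-j},\qquad Z_j=M^{-1}V^T\Psi^j.$$

By (4), $\sum_jY_j^TY_j\le I$ and $\sum_jZ_j^TZ_j\le I$. We may assume that $r$ does not exceed the order of $X$. Let $U,U'$ consist of its first $r$ left and right singular vectors. For some $j$,

$$\|Y_jU\|_F^2+\|Z_jU'\|_F^2\le2r/k.$$

With $a=\lceil r/3\rceil$, Lemma 1(i) yields

$$\sigma_r(X)=\sigma_r(U^TXU')\le\sigma_a(Y_jU)\,\sigma_a(M)\,\sigma_a(Z_jU')\le\frac{r}{ka}\,\sigma_a(M).$$

This is at most $72n/(rk)$, and for $r=1$ it is at most $q/k$. Thus (5) holds. For (6), take $r=0$ if $q\le\sqrt n$, and $r=\lfloor\sqrt{n\ell/s}\rfloor$ otherwise. □

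We now describe the sequence which the column sweep passes to the row sweep. Put $\Lambda=q\kappa\|x_{LS}\|$.

**Lemma 4.** *There is a summable sequence of vectors $h_j$, zero for $j<0$, such that*

$$x^k=\sum_{j=0}^{k-1}(I-Q^{k-j})h_j, \tag{7}$$

$$\|\hat h\|_\infty\le3\Lambda,\qquad \sum_{j\ge k}\|h_j\|^2\le\frac{C\Lambda^2N_c}{k+1}\quad(k\ge0). \tag{8}$$

*Proof.* Let the columns of $V_j$ form an orthonormal basis of $\mathcal R(B_j^T)$, and put $D=\operatorname{diag}(V_j^TB_j^T)$. Then $A=VD$, $DD^\dagger=I$ and $\Psi=\Phi$. After multiplying $A$ and $b$ by a constant, we have $\|D^\dagger\|=1$ and $\|D\|=\kappa$. Define

$$\xi=Dx_{LS},\qquad y=V\xi=P_{\mathcal R(A)}b,\qquad h_j=D^\dagger M^{-1}V^T\Phi^jy\quad(j\ge0).$$

By Theorem 1 the $h_j$ decay geometrically. By (3), $b-y^k=(I-\Phi^k)y=Au^k$, where $u^k=h_0+\dots+h_{k-1}$. Hence $x^k=Qx^{k-1}+(I-Q)u^k$, and (7) follows by induction.

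For $|\lambda|>1$, the Hermitian part of $M+H/(\lambda-1)$ is

$$\frac12I+\frac{|\lambda|^2-1}{2|\lambda-1|^2}H\ge\frac12I,$$

so the inverse of $M+H/(\lambda-1)$ has norm at most 2. From (3) we obtain, first for large $|\lambda|$ and then for $|\lambda|>1$ by analyticity,

$$\sum_{j\ge0}\lambda^{-j-1}M^{-1}V^T\Phi^jV=I-\Big(M+\frac{H}{\lambda-1}\Big)^{-1}M.$$

The right side has norm at most $1+2q$. Letting $|\lambda|\to1$ proves the first part of (8).

By (4), $\sum_{j\ge k}\|h_j\|^2\le\|\Phi^ky\|^2$, so it remains to estimate this norm. Again by (4), every unit vector $v$ satisfies

$$\sum_{j\ge0}\langle\Phi^jy,v\rangle^2=\sum_{j\ge0}\langle M\xi,M^{-T}V^T(\Phi^T)^jv\rangle^2\le\Lambda^2. \tag{9}$$

Fix $s\ge1$ and take $r,\varrho$ from (6) with $\ell=s$. Let $\Pi$ project onto the first $r$ left singular vectors of $(I-\Phi)\Phi^s$, and let $Y=[\,\Phi^sy\mid\dots\mid\Phi^{2s-1}y\,]$. Write $\partial_s$ for the $(s-1)\times s$ difference matrix. From (9),

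$$\|Y\|\le\Lambda,\qquad\|\Pi Y\|_F^2\le r\Lambda^2,\qquad\|(I-\Pi)Y\partial_s^T\|\le\varrho\Lambda.$$

The matrix $\partial_s^T\partial_s$ has orthonormal eigenvectors $e_0,\dots,e_{s-1}$, with eigenvalues $\lambda_a=4\sin^2(\pi a/2s)\ge4a^2/s^2$. For $a\ge1$ we have $e_a=\partial_s^T(\partial_se_a/\lambda_a)$, and therefore

$$\|(I-\Pi)Ye_a\|\le\Lambda\min\{1,s\varrho/(2a)\}.$$

Summing the squares gives $\|(I-\Pi)Y\|_F^2\le\Lambda^2(1+s\varrho)$. Since $\|\Phi^jy\|$ is nonincreasing,

$$s\|\Phi^{2s-1}y\|^2\le\|Y\|_F^2\le\Lambda^2(1+r+s\varrho)\le74\Lambda^2N_c.$$

Together with $\|y\|\le\Lambda$, this proves the second part of (8). □

**Lemma 5.** *Let $1\le\ell\le s$ be integers. Suppose that $\varphi:\mathbb Z\to[0,1]$ is supported in at most $4\ell$ consecutive integers, all at least $s$, and that $|\varphi_{i+1}-\varphi_i|\le1/\ell$ for all $i$. Then, for every $k$,*

$$\Big\|\sum_i\varphi_i(I-Q^i)h_{k-i}\Big\|\le C\Lambda\big(1+N_r\sqrt{\ell/s}\big)^{1/2}.$$

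*Proof.* By Lemma 1(iii), $\|\hat\varphi\|_1\le C$. By (8), the vector polynomial $f(\zeta)=\sum_i\varphi_i\zeta^ih_{k-i}$ is therefore bounded by $C\Lambda$ on the unit circle. This takes care of $\sum_i\varphi_ih_{k-i}=f(1)$.

Apply (6) to $\Psi=Q$, and let $\Pi=\sum_ae_ae_a^T$ project onto the first $r$ right singular vectors of $(I-Q)Q^s$. With $f_a=e_a^Tf$, Lemma 1(ii) gives

$$\Big\|\sum_i\varphi_iQ^i\Pi h_{k-i}\Big\|=\Big\|\sum_af_a(Q)e_a\Big\|\le C\Lambda\sqrt r.$$

For a unit vector $z$, put $v_i=\varphi_i(I-\Pi)(Q^T)^iz$, with $v_i=0$ outside the support of $\varphi$. Then $\|v_i\|\le1$ and $\|v_{i+1}-v_i\|\le1/\ell+\varrho$. Lemma 1(iii) gives $\|\hat v\|_1^2\le5(1+\ell\varrho)$, so

$$\Big|\Big\langle\sum_i\varphi_iQ^i(I-\Pi)h_{k-i},z\Big\rangle\Big|\le\|\hat h\|_\infty\|\hat v\|_1\le C\Lambda\sqrt{1+\ell\varrho}.$$

The conclusion follows from (6). □

**Theorem 2.** *For $2\le p\le m$ and $2\le q\le n$,*

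$$\Gamma(m,n,p,q)\le Cq\sqrt{N_-}\,\log(2N_+/N_-).$$

*Proof.* Fix $k\ge1$ and let $\chi_\ell(i)=\min\{1,\max\{0,2-|i|/\ell\}\}$. By (8), each term of (7) has norm at most $6\Lambda$.

*Case $N_r\le N_c$.* Put $\ell=\lceil kN_r/(8N_c)\rceil$ and $i=k-j$. Split (7) by means of

$$1=\chi_\ell(i)+\sum_{s=\ell,2\ell,4\ell,\dots}\big(\chi_{2s}(i)-\chi_s(i)\big),\qquad i\ge1.$$

If $\ell=1$, the part weighted by $\chi_\ell$ has one term. Otherwise $\ell\le kN_r/(4N_c)$, and this part has fewer than $2\ell$ terms, all with $j>k/2$. By (8) and the Cauchy-Schwarz inequality, its norm is at most $C\Lambda\sqrt{\ell N_c/k}\le C\Lambda\sqrt{N_r}$.

Each remaining part has norm at most $C\Lambda\sqrt{N_r}$, by Lemma 5 with both parameters equal to $s$. Only the values $s<k$ contribute, and there are at most $1+\log_2(8N_c/N_r)$ of them.

*Case $N_r>N_c$.* Put $\ell=\lceil k(N_c/N_r)^2/8\rceil$, and consider the part of (7) weighted by $\chi_\ell(j)$. If $\ell=1$, it has at most two terms. Otherwise $\ell\le k(N_c/N_r)^2/4$. Lemma 5, with $\varphi_i=\chi_\ell(k-i)$ and $s=\lceil k/2\rceil$, then bounds it by $C\Lambda\sqrt{N_c}$.

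The rest has norm at most $2\sum_{\ell\le j<k}\|h_j\|$. By (8), each range $s\le j<2s$ contributes at most $C\Lambda\sqrt{N_c}$, and $1+\log_2(8N_r^2/N_c^2)$ such ranges suffice. □

### 3.2 The lower bound

The Gram matrices of our examples are close to a block matrix of identities. Perturbations of the matrix of ones were used in [12] to make coordinate descent slow. Here we choose the perturbation so that the column sweep generates $N$ oscillations, each lasting a number of periods of order $N$. The row sweep is tuned to the same frequencies. The first lemma passes from sweeps to differential equations, and the second analyses the resonance.

**Lemma 6.** *If $Z_\varepsilon=\Pi+\varepsilon Z+o(\varepsilon)$ and $\Pi^2=\Pi$, then $(Z_{1/k})^k\to e^{\Pi Z\Pi}\Pi$ as $k\to\infty$.*

*Proof.* The spectral projector of $Z_\varepsilon$ for its eigenvalues near 1 is $\Pi_\varepsilon=\Pi+O(\varepsilon)$. Hence $Z_\varepsilon(I-\Pi_\varepsilon)=O(\varepsilon)$, and this part disappears in the limit. Moreover, $\Pi_\varepsilon(I-\Pi)\Pi_\varepsilon=\Pi_\varepsilon(I-\Pi)\cdot(I-\Pi)\Pi_\varepsilon=O(\varepsilon^2)$. Thus

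$$X_\varepsilon:=\Pi_\varepsilon(Z_\varepsilon-I)\Pi_\varepsilon=\varepsilon\Pi Z\Pi+o(\varepsilon),$$

and $Z_\varepsilon^k\Pi_\varepsilon=(I+X_\varepsilon)^k\Pi_\varepsilon$ has the stated limit. □

Below, $\mathbb C^N$ is regarded as a real Euclidean space, with coordinates indexed by $N<j\le2N$.

**Lemma 7.** *Let $N\ge3$ and $T=\operatorname{diag}(\tau_j)$, where $\operatorname{Im}\tau_j=j$ and $0\le\operatorname{Re}\tau_j\le1$. Put $\theta=\sqrt{N/2000}$ and $g_j=\theta/\tau_j$. Let $\eta(t),\psi(t)\in\mathbb C^N$ and $a(t)\in\mathbb R$ solve*

$$\dot\eta=-T(\eta+ag),\qquad\dot a=-\langle g,T(\eta+ag)\rangle-Na,\qquad\dot\psi=-T(\psi-\eta), \tag{10}$$

*with $\eta(0)=\psi(0)=0$ and $a(0)=\gamma>0$. Then $|a|\le\gamma$ and $\|\psi\|\le3N\gamma$ on $[0,1]$, and*

$$\|\psi(1)\|\ge cN\gamma.$$

*Proof.* We have

$$\tfrac12\tfrac{d}{dt}(\|\eta\|^2+a^2)=-\langle\eta+ag,T(\eta+ag)\rangle-Na^2\le-Na^2. \tag{11}$$

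Thus $|a|,\|\eta\|\le\gamma$. The upper bound for $\psi$ follows from $\|T\|\le3N$ and $\|e^{-tT}\|\le1$.

Write $\|\cdot\|_2$ for the norm of $L^2(0,1)$. Expanding $e^{-t\operatorname{Re}\tau_j}$ in a power series, and using Parseval's identity on $[0,2\pi]$ for each power, we get

$$\Big\|\sum_jv_je^{-\tau_jt}\Big\|_2\le e\sqrt{2\pi}\,\|v\|\le7\|v\|\qquad(v\in\mathbb C^N). \tag{12}$$

Let $\lambda=N+\langle g,Tg\rangle\in[N,N+1]$ and $\nu_j=\lambda-\tau_j$. Then $\operatorname{Re}\nu_j\ge0$ and $N+1\le|\nu_j|\le3N$. The functions

$$a^0=\gamma e^{-\lambda t},\qquad\eta_j^0=-\theta\gamma\,(e^{-\tau_jt}-e^{-\lambda t})/\nu_j$$

satisfy the first two equations of (10), except for an additional term $f=\langle g,T\eta^0\rangle$ on the right side of the second one. By (12),

$$\|f\|_2\le\theta^2\gamma\big(7/\sqrt N+1/\sqrt{2N}\big)\le8\theta^2\gamma/\sqrt N.$$

Apply the computation (11) to $(\eta-\eta^0,a-a^0)$, which vanishes at $t=0$, and integrate. This gives $N\|a-a^0\|_2^2\le\|f\|_2\|a-a^0\|_2$, so

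$$\|a-a^0\|_2\le\gamma/(250\sqrt N).$$

Solving the first and third equations of (10), we find

$$\psi_j(1)=-\theta\tau_jI_j(a),\qquad I_j(a)=\int_0^1te^{-\tau_jt}a(1-t)\,dt.$$

By direct integration,

$$|I_j(a^0)|=\gamma\,\Big|\frac{e^{-\tau_j}}{\nu_j}\Big(1-\frac{1-e^{-\nu_j}}{\nu_j}\Big)\Big|\ge\frac{\gamma}{6eN}.$$

The dual form of (12) gives $\|(I_j(a-a^0))_j\|\le7\gamma/(250\sqrt N)$. Therefore

$$\|\psi(1)\|\ge\theta N\Big(\frac1{6e}-\frac7{250}\Big)\frac{\gamma}{\sqrt N}\ge cN\gamma.\qquad\square$$

**The limit of a sweep.** Consider $(\mathbb R^d)^q$, divided into $q$ blocks. Let $J$ be the $q\times q$ block matrix with all blocks equal to $I_d$, and define

$$(\Delta z)_i=z_i-z_{i+1},\qquad z_{q+1}=z_1.$$

Suppose that $H=J+\varepsilon K+O(\varepsilon^2)$ in Lemma 2. Then $M=M_0+\varepsilon M_1+O(\varepsilon^2)$ and $G=G_0+\varepsilon G_1+O(\varepsilon^2)$, where

$$G_0=I-M_0^{-1}J,\qquad G_1=-M_0^{-1}K+M_0^{-1}M_1M_0^{-1}J.$$

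Here $M_0^{-1}z=(z_1-z_2,\dots,z_{q-1}-z_q,z_q)$, and $G_0$ subtracts $\sum_iz_i$ from the last block of $z$. Consequently

$$G_0^2=G_0,\quad\mathcal R(G_0)=\mathcal N(J),\quad G_0M_0^{-1}=\Delta,\quad G_0G_1G_0=-\Delta KG_0. \tag{13}$$

Suppose that $A^TA$ has this form and that $b=Ax^*$, with $x^*\in\mathcal N(J)$. By (3) and Theorem 1,

$$y^k=Az^k,\qquad z^k=G^kx^*,\qquad x^k=Qx^{k-1}+(I-Q)(x^*-z^k). \tag{14}$$

All limits below are taken with $\varepsilon=1/k\to0$ and the other parameters fixed. By Lemma 6, $z^k\to z(1)$, where

$$\dot z=-\Delta Kz,\qquad z(0)=x^*. \tag{15}$$

For $1\le f<q/2$ and $1\le l\le d$, let $E_{f,l}$ be the plane identified with $\mathbb C$ by the isometry

$$\zeta\mapsto\Big(\sqrt{2/q}\,\operatorname{Re}(\zeta e^{-2\pi\mathrm ifs/q})\,e_l\Big)_{s=1}^q,$$

where $e_l$ is a coordinate vector of $\mathbb R^d$. These planes are mutually orthogonal and lie in $\mathcal N(J)$. On $E_{f,l}$ the operator $\Delta$ is multiplication by

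$$\beta_f=1-e^{-2\pi\mathrm if/q}=2\sin^2(\pi f/q)+\mathrm i\sin(2\pi f/q).$$

For $q\ge3$ we fix a unit vector $x^*\in E_{1,1}$, and put $\beta=\langle\Delta x^*,x^*\rangle=2\sin^2(\pi/q)$.

**The choice of $K$.** Let $N$ and $F=\lfloor q/(64N)\rfloor$ be integers such that

$$3\le N\le q/128,\qquad Fd\ge N. \tag{16}$$

Note that $F\ge q/(128N)$. To the indices $N<j\le2N$ assign distinct pairs $(f_j,l_j)$ with $F<f_j\le2F$. The spaces

$$X_j=E_{f_j,l_j}\oplus E_{f_j+2F,l_j}\cong\mathbb C^2$$

are orthogonal to each other and to $E_{1,1}$. On $X_j$ the operator $\Delta$ equals $\Delta_j=\operatorname{diag}(\beta_{f_j},\beta_{f_j+2F})$.

Let $v\in\mathbb C^2$ be either $(1,0)^T$ or $(1,1)^T/\sqrt2$. In both cases $\operatorname{Im}(v^T\Delta_jv)\asymp1/N$. Choose $\mu_j>0$ so that $\tau_j=\mu_j^2\,v^T\Delta_jv$ has imaginary part $j$. Since $\operatorname{Re}\beta_f/\operatorname{Im}\beta_f=\tan(\pi f/q)$,

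$$\mu_j\asymp N,\qquad\tan\frac{\pi}{128N}\le\frac{\operatorname{Re}\tau_j}{\operatorname{Im}\tau_j}\le\tan\frac{\pi}{16N}\le\frac1{2N}. \tag{17}$$

Thus the $\tau_j$ satisfy the assumptions of Lemma 7. Let $L$ map $\zeta\in\mathbb C^N$ to the vector of $\bigoplus_jX_j$ with components $\mu_j\zeta_jv$. Then $L^T\Delta L=T$. With $g$ from Lemma 7, define

$$\gamma=\sqrt{N/\beta}\ge q\sqrt N/5,\qquad w=\gamma x^*+Lg,\qquad K=LL^T+ww^T. \tag{18}$$

For the solution of (15), put $\eta=L^Tz$ and $a=\langle w,z\rangle$. Then

$$Kz=L(\eta+ag)+\gamma ax^*. \tag{19}$$

Since $\gamma^2\beta=N$, the functions $\eta,a$ satisfy (10) and its initial conditions. We denote by $\psi$ the corresponding third function.

In the first example all the blocks are almost orthonormal. In particular, even the nonsingularity assumptions of [10] hold.

**Theorem 3.** *Let $q\ge2$, $d\ge1$ and $0<\delta<1$. There are a nonsingular matrix $A$ of order $qd$, with $q$ row blocks and $q$ column blocks of size $d$, a vector $b\ne0$ and an index $k$ such that*

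*(i) all singular values of all the $A_i$ and $B_j$ lie in $[1-\delta,1+\delta]$;*

*(ii) $\|x^k\|\ge c\,q^{5/4}\min\{q,d\}^{1/4}\,\|x_{LS}\|$.*

*Proof.* Assume (16) for the moment and take $v=(1,0)^T$. Define

$$W=(LL^T)^{1/2}+x^*w^T,\qquad A=q^{-1/2}J+\sqrt\varepsilon\,W,\qquad b=Ax^*.$$

We have $JW=WJ=0$, $J^2=qJ$ and $W^TW=K$. Hence

$$A^TA=J+\varepsilon K,\qquad AA^T=J+\varepsilon WW^T.$$

The diagonal blocks of both matrices tend to $I_d$, so (i) holds, with strict inequalities, for small $\varepsilon$.

Let $\tilde M,\tilde G$ be the matrices of Lemma 2 for $V=A^T$. The computation in that lemma also gives $R=A^T\tilde M^{-1}$. Thus $x^k=\varepsilon^{-1/2}A^T\xi^k$, where $\xi^0=0$ and

$$\xi^k=\tilde G\xi^{k-1}+\sqrt\varepsilon\,\tilde M^{-1}A(x^*-Gz^{k-1}).$$

Since $Jx^*=0$ and $JG=O(\varepsilon)$, the last term equals

$$\varepsilon\tilde M^{-1}W(x^*-G_0z^{k-1})+O(\varepsilon^{3/2})z^{k-1}.$$

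Apply Lemma 6 to the linear recursion for $(\xi^k,z^k,1)$, with $\Pi=\operatorname{diag}(G_0,G_0,1)$. By (13), $\xi^k\to\xi(1)$, where

$$\dot\xi=-\Delta WW^T\xi+\Delta Wu,\qquad u=x^*-z,\qquad\xi(0)=0.$$

The orthogonal projection of $x^k$ onto $\mathcal N(J)$ is $W^T\xi^k$. It therefore tends to $x(1)$, where

$$\dot x=-W^T\Delta W(x-u),\qquad x(0)=0.$$

We have $W^T\Delta W=\mathcal T+\beta ww^T$, where $\mathcal T$ multiplies $E_{f_j,l_j}$ by $\tau_j$ and vanishes on the orthogonal complement of these planes. The coordinate of $u$ in $E_{f_j,l_j}$ is $-\eta_j/\mu_j$. Let $\bar x\in\mathcal R(L)$ have the coordinates $-\psi_j/\mu_j$. Then $\dot{\bar x}=-\mathcal T(\bar x-u)$. By Lemma 7, (17) and (18),

$$\|\bar x(1)\|\ge c_1q\sqrt N,$$

with an absolute constant $c_1>0$.

To compare $x$ with $\bar x$, put $s=\langle w,x-\bar x\rangle$ and

$$s'=\langle w,\bar x-u\rangle=-\langle g,\psi\rangle-\gamma+a.$$

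As $\|g\|\le1$, Lemma 7 gives $|s'|\le4N\gamma$. The symmetric part of $\mathcal T$ is positive semidefinite, so

$$\tfrac{d}{dt}\|x-\bar x\|^2\le-2\beta s(s+s')\le\tfrac12\beta s'^2\le8N^3.$$

It follows that

$$\liminf\|x^k\|\ge c_1q\sqrt N-3N^{3/2}. \tag{20}$$

Now take $N=\lfloor c_0\min\{q,\sqrt{qd}\}\rfloor$, where $c_0=\min\{1/128,c_1/6\}$. If $N<3$, then $q$ is bounded by an absolute constant, and $A=I$ proves the theorem. Otherwise (16) holds, because $Fd\ge qd/(128N)\ge N$. The right side of (20) is then at least

$$\tfrac12c_1q\sqrt N\ge c\,q^{5/4}\min\{q,d\}^{1/4}.$$

Finally, fix a sufficiently large $k$. All the blocks have full rank, so $x^k$ depends continuously on $A$ and $b$. We may thus perturb $A$ to a nonsingular matrix, keeping $b=Ax^*$. Then $x_{LS}=x^*$ has norm 1. □

For other shapes we tune the row sweep separately. This is possible because $P_i$ does not depend on the scale of $A_i$, while rows of small norm hardly affect the column sweep.

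**Theorem 4.** *For $m\ge3$, $2\le p\le m$ and $2\le q\le n$,*

$$\Gamma(m,n,p,q)\ge cq\sqrt{N_-}.$$

*Proof.* Suppose first that $N=\lfloor N_-/129\rfloor\ge3$. Take $d=\lceil N/F\rceil$, so that (16) holds. Put

$$v=(1,1)^T/\sqrt2,\qquad v'=(1,-1)^T/\sqrt2,\qquad r=128N,\qquad\varpi=e^{2\pi\mathrm i/r}.$$

By (17), $\tau_j$ lies in the cone generated by $1-\varpi$ and $1-\bar\varpi$. So there are real numbers $\alpha_j,\alpha_j'$ with

$$\tau_j=r\big(\alpha_j^2(1-\varpi)+\alpha_j'^2(1-\bar\varpi)\big).$$

For $0\le l\le r$, define $t_{j,l}=\alpha_j(\varpi^l-1)+\alpha_j'(\varpi^{-l}-1)$. Then

$$t_{j,0}=t_{j,r}=0,\qquad\sum_{l=0}^{r-1}\bar t_{j,l}(t_{j,l}-t_{j,l+1})=\tau_j. \tag{21}$$

The matrix $A$ has $r+1$ row blocks. The first and the last are

$$A_1=A_{r+1}=\frac1{\sqrt2}\begin{bmatrix}I_d\ \cdots\ I_d\\ \sqrt\varepsilon\,L^T\\ \sqrt\varepsilon\,w^T\end{bmatrix}.$$

For $1\le l<r$, consider the complex lines $\mathbb C(v'+\sqrt\varepsilon\,t_{j,l}v)\subset X_j$. Choose a real orthonormal basis of the orthogonal complement of their sum in $\bigoplus_jX_j$. Its $2N$ vectors, multiplied by $\varepsilon$, are the rows of $A_{l+1}$.

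This matrix has an admissible size. The number of row blocks is $r+1\le129N\le p$. Since $d\le N$, the number of rows is

$$2(d+2N+1)+2N(r-1)\le264N^2\le m.$$

The number of columns is $q\le n$ if $d=1$, and at most $2qN/F\le256N^2\le n$ otherwise.

Take $b=Ax^*$, so that $\|x_{LS}\|\le1$. Since $A^TA=J+\varepsilon K+O(\varepsilon^2)$, we have $\kappa\to1$, and (14)-(15) apply.

The row space of $A_1$ is $\mathcal R(J)\oplus\mathcal R(L)\oplus\mathbb Rx^*$. Thus, for $0\le l\le r$, the projector $P_{l+1}$ leaves $X_j$ and $X_j^\perp$ invariant, and on $X_j$ it projects onto $\mathbb C(v'+\sqrt\varepsilon\,t_{j,l}v)$. These lines form a closed chain, which produces a rotation (the geometric phase familiar from optics). Precisely, let $\pi_j(x)\in\mathbb C$ denote the coordinate of $x$ along $v'\in X_j$. Then $\pi_j(Qx)=\zeta_j\pi_j(x)$, where, by (21),

$$\zeta_j=\prod_{l=0}^{r-1}\frac{1+\varepsilon\bar t_{j,l}t_{j,l+1}}{1+\varepsilon|t_{j,l}|^2}=1-\varepsilon\tau_j+O(\varepsilon^2).$$

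From (14),

$$\pi_j(x^k)=\zeta_j\pi_j(x^{k-1})-(1-\zeta_j)\pi_j(Gz^{k-1}).$$

Lemma 6, with $\Pi=\operatorname{diag}(I,G_0)$, shows that $\pi_j(x^k)\to\xi_j(1)$, where

$$\dot\xi_j=-\tau_j(\xi_j+\pi_j(z)),\qquad\xi_j(0)=0.$$

By (15), (19) and (10), $\pi_j(\dot z)=\rho_j\dot\eta_j$, with

$$\rho_j=\frac{\mu_j(\beta_{f_j}-\beta_{f_j+2F})}{2\tau_j},\qquad|\rho_j|=\frac{\mu_j\sin(2\pi F/q)}{|\tau_j|}\asymp\frac1N.$$

Hence $\pi_j(z)=\rho_j\eta_j$ and $\xi_j=-\rho_j\psi_j$. Lemma 7 and (18) give

$$\liminf\|x^k\|\ge c\gamma\ge cq\sqrt{N_-}.$$

If $N_-<387$, it suffices to prove that $\Gamma\ge cq$. For $q=2$ use the identity of order 2. For $q\ge3$ take $d=1$, and complete $x^*$ to an orthonormal basis $x^*,x^{**}$ of $E_{1,1}$. Let $A$ have the three orthogonal rows

$$(1,\dots,1),\qquad\sqrt{\varepsilon/\beta}\,(x^*)^T,\qquad\varepsilon(x^{**})^T,$$

divided into two blocks, and let $b=Ax^*$. Then $\kappa\to1$, $Q=P_{\mathcal N(A)}$ and $x^k=P_{\mathcal R(A^T)}(x^*-z^k)$. Solving (15) with $K=x^*(x^*)^T/\beta$, we obtain

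$$x^k\to(1-e^{-1})\Delta x^*/\beta.$$

This vector has norm $(1-e^{-1})/\sin(\pi/q)\ge cq$. □

**Corollary 1.** *For $m\ge3$, $2\le p\le m$ and $2\le q\le n$,*

$$cq\sqrt{N_-}\le\Gamma(m,n,p,q)\le Cq\sqrt{N_-}\,\log(2N_+/N_-).$$

*For all $q\ge2$ and $d\ge1$,*

$$\Gamma(qd,qd,q,q)\asymp q^{5/4}\min\{q,d\}^{1/4}.$$

*In particular, $\Gamma(n,n,n,n)\asymp n^{5/4}$ and $\sup_{m,n}\Gamma(m,n,q,q)\asymp q^{3/2}$.*

*Proof.* The first assertion combines Theorems 2 and 4. In the second, $N_r=N_c$, so Theorems 2 and 3 match. For the supremum, use that $\Gamma$ is nondecreasing in $m$ and $n$. □

The order of $\Gamma$ is thus known whenever $N_r\asymp N_c$. We have not determined the correct logarithmic factor when these numbers are far apart. The examples are worst cases: although their column blocks are well conditioned, $A$ itself is not, and the overshoot is exhibited after many sweeps.

Neither sweep causes the full growth by itself. On the consistent systems of Theorem 3, the row sweep with the fixed right-hand side $b$ has nonincreasing error. For the column sweep, the first case in the proof of Theorem 2, with $Q=0$ and $N_r=1$, bounds the vectors $u^k$ of Lemma 4 by $C\Lambda\log(2q)$.

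### 3.3 The extended block Jacobi algorithm

If the relaxation parameters lie in the lower half of the intervals of Theorem 1, both Jacobi sweeps are positive semidefinite, and no growth with the dimensions occurs.

**Theorem 5.** *If $0<\omega\le1/\|E\|$ and $0<\alpha\le1/\|E'\|$, then the EBJRP iterates with $x^0=0$ satisfy $\|x^k\|\le4\kappa\|x_{LS}\|$ for all $k$.*

*Proof.* Take $V,D$ from the proof of Lemma 4, so that $E'=VV^T$. Put $X=Q^\omega$ and $Y=I-\alpha V^TV$. Both are symmetric with spectrum in $[0,1]$. Hence

$$\|X^j(I-X)\|\le\frac1{j+1},\qquad\|Y^j(I-Y)\|\le\frac1{j+1}.$$

We have $b-y^j=Au^j$, where $u^j=D^\dagger(I-Y^j)Dx_{LS}$. With $h_j=u^{j+1}-u^j$,

$$\|u^j\|\le\kappa\|x_{LS}\|,\qquad\|h_j\|\le\frac{\kappa\|x_{LS}\|}{j+1},$$

and (7) holds with $X$ in place of $Q$. For $k\ge1$ and $l=\lceil k/2\rceil$, summation by parts gives

$$x^k=u^k-\sum_{j=l}^{k-1}X^{k-j}h_j-X^{k-l+1}u^l+\sum_{j=1}^{l-1}X^{k-j}(I-X)u^j.$$

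Each of the four terms has norm at most $\kappa\|x_{LS}\|$. □
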